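# Minimax Coverage for Online Asynchronous Federated Conformal Prediction under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax coverage error of online federated conformal prediction under drift. There are $M$ heterogeneous clients, each score distribution moves by at most $L$ per round, and client $i$ reaches the server once every $\tau_i$ rounds on average. Two errors matter: the error of the pooled instantaneous coverage, and the deviation $\delta$ of each client's coverage from its value at the ideal common threshold. We find their optimal trade-off, up to constants, for every speed profile and for synchronous, deterministic asynchronous and randomized asynchronous schedules. With equal speeds, limited communication adds $\min\{L\tau,L/\delta^2\}$ to the centralized rate under the first two schedules, but only $\min\{(L^2\tau/M)^{1/4},L/\delta^2\}$ under the third. Random asynchrony can therefore gain a factor $M^{1/4}$ where no synchronous or deterministic schedule gains anything from additional clients. The method achieving this exchanges a constant number of scalars per contact and also has long-run pooled coverage on arbitrary data. The lower bounds allow unlimited messages and free broadcast.

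## 1 Introduction

Federated learning lets many clients build a predictor while their data stay local (McMahan et al., 2017). Since waiting for the slowest client is costly, asynchronous schemes use updates as they come (Xie et al., 2019). Some have fixed task durations and aggregation times (Fraboni et al., 2023), and others treat the durations as random (Leconte et al., 2024). For drifting data, Dorn et al. (2026) study optimal client-specific windows under an exogenous observation schedule. In distributed stream monitoring, the cost of tracking empirical quantiles is well understood (Yi & Zhang, 2009), and randomization is known to reduce it (Huang et al., 2012). These results concern what a server can compute. They do not describe the predictions that clients issue between contacts.

Conformal prediction (Vovk et al., 2005) has been extended to federated batch calibration (Lu et al., 2023; Humbert et al., 2023), to data streams (Gibbs & Candès, 2021; Angelopoulos et al., 2023; 2024), and to panels in which peer outcomes are seen in every round (Tu & Giesecke, 2026). For a single stream the limits are now well understood. Liang et al. (2026a) obtain near-minimax training-conditional coverage under drift. Gui et al. (2026) and Liang et al. (2026b) characterize the conflict between worst-case long-run coverage and instantaneous coverage on i.i.d. data.

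The closest work is OAFCP (Anonymous, 2027), which runs online calibration on a deterministic asynchronous schedule. Its Corollary 1 states two limits. Each client's coverage tends to its value at a common quantile, and the weighted average of these coverages tends to the nominal level. The limits come without rates and require the score distributions to stabilize. Its long-run bound concerns a reweighted coverage, although its stated goal is pooled coverage. Its regression experiments suggest that asynchrony helps most when the distributions keep changing. This leaves a basic question: how accurate can a federation's coverage be under drift, and how much of that accuracy is due to asynchrony?

Our contributions are as follows.

- **The minimax trade-off.** We determine how small the two errors of that corollary can be simultaneously under drift, for every speed profile and three classes of schedules. When clients must stay close to the common threshold, the relevant delay is the maximum of the $\tau_i$ for synchronous schedules and their mean for deterministic ones. For randomized schedules it is their power mean of order $1/3$, and only then does the cost of delay decrease with $M$.
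- **An optimal method.** The server deliberately overcorrects the clients it reaches, which offsets the stale thresholds of the others. Pooled coverage can then be polynomially more accurate than the best possible guarantee for the individual clients. Long-run pooled coverage holds for all score sequences.
- **Lower bounds for interactive protocols.** The bounds allow adaptive polling, free broadcast, and clients that react to data they have not reported. Up to a logarithmic factor, they also allow clients to choose when to report.

The method combines proportional–integral calibration (Angelopoulos et al., 2023), pole cancellation from control design (Rivera et al., 1986) and the SAGA control variate (Defazio et al., 2014). The lower bounds use the rectangle property of communication protocols, as in Braverman et al. (2016).

## 2 Problem Formulation

In round $t=1,2,\dots$, each client $i\in\{1,\dots,M\}$ chooses a threshold $Q_t^i$ and issues the set $\{y:s_t^i(\boldsymbol x_t^i,y)\le Q_t^i\}$. It then observes the realized score $S_t^i\in[0,1]$. At the end of the round, the clients with $\xi_t^i=1$ contact the server and exchange arbitrary messages with it. A threshold may depend on the client's past scores, the messages it has received, and shared randomness independent of the data.

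Hardware heterogeneity is described by integers $\tau_i\ge1$, with maximum $\tau_{\max}$. Every protocol must respect the budget
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P(\xi_t^i=1)\le\frac1{\tau_i}.\tag{1}$$
Data arrive at a common rate, so slower clients collect more observations between contacts. This differs from OAFCP, where every task contains the same number of observations. We distinguish four classes of schedules.

- **Deterministic (det):** the contact rounds are fixed in advance, as in FedFix (Fraboni et al., 2023) and OAFCP.
- **Randomized (ran):** the contacts of a round may depend on the shared randomness and on all messages from earlier rounds.
- **Synchronous (syn):** a randomized schedule with $\xi_t^1=\dots=\xi_t^M$.
- **Event-triggered:** $\xi_t^i$ may also depend on the unreported scores of client $i$.

Fix $\alpha\in(0,1)$. The long-run objective is that the pooled coverage
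$$\mathrm{Cov}(T):=\frac1{MT}\sum_{i=1}^M\sum_{t=1}^T\mathbf 1\{S_t^i\le Q_t^i\}$$
tends to $1-\alpha$ for all score sequences.

For instantaneous coverage, let the scores be independent with distribution functions $F_t^i$ that move by at most $L$ per round. Section 4 defines this class $\mathcal P$ precisely. Put $F_t:=M^{-1}\sum_iF_t^i$, and let the ideal common threshold $q_t^*$ solve $F_t(q_t^*)=1-\alpha$. Given the past, client $i$ covers with probability $F_t^i(Q_t^i)$. Define
$$\mathcal E:=\limsup_{t\to\infty}\sup_{P\in\mathcal P}\mathbb E\Big|\frac1M\sum_iF_t^i(Q_t^i)-(1-\alpha)\Big|,$$
$$\mathcal D:=\limsup_{t\to\infty}\sup_{P\in\mathcal P}\max_i\big\|F_t^i(Q_t^i)-F_t^i(q_t^*)\big\|_2,$$
where $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

The absolute difference in $\mathcal D$ is the probability that the client's set and the ideal set disagree on the next label. Controlling it keeps the sets informative: $\mathcal E$ alone could be made small by giving empty sets to a fraction $\alpha$ of the clients and full sets to the rest. Clearly $\mathcal E\le\mathcal D$. Our goal is to find the smallest $\mathcal E$ compatible with a tolerance $\mathcal D=O(\delta)$.

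## 3 Methodology

This section describes randomized asynchronous federated conformal prediction (RAFCP). Appendix A gives a periodic protocol for deterministic and synchronous schedules.

### 3.1 Timing and Asynchronicity

Two window lengths govern the problem:
$$h_0:=\max\{1,(L^2M)^{-1/3}\},\qquad g:=\delta^{-2}.$$
The first is the best window for a server that sees all the data. The second is the shortest window on which one client can calibrate itself within the tolerance. For $w\in(0,\infty)^M$, let
$$\Psi(w):=\frac LM\sum_{i=1}^M\max\{h_0,\min\{g,w_i\}\}.$$
Define $\Psi_{\rm syn}$, $\Psi_{\rm det}$ and $\Psi_{\rm ran}$ as the values of $\Psi(w)$ at, respectively,
$$w_i=\tau_{\max},\qquad w_i=\tau_i,\qquad w_i=\Big(\frac{\tau_i}{ML\Psi_{\rm ran}}\Big)^{1/3}.\tag{2}$$
The last definition is a fixed-point equation. It has a unique solution because its right side is positive, bounded, continuous and nonincreasing in $\Psi_{\rm ran}$.

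From now on $w_i$ denotes the third choice in (2). RAFCP uses
$$h_i:=\max\{h_0,\min\{g,w_i\}\},\qquad \bar h:=\frac1M\sum_ih_i=\frac{\Psi_{\rm ran}}L,\qquad \bar\tau:=\frac\delta L,\qquad\eta:=\frac{c_0}{\bar h},$$
where $c_0>0$ is a small constant. It is used when $g>h_0$ and $\Psi_{\rm ran}\le c_0\delta$. In the other cases the periodic protocol is already optimal.

In each round, client $i$ contacts the server with probability $1/\tau_i$. A contact is a *refresh*, written $\zeta_t^i=1$, with probability $\tau_i/\bar\tau$. These draws are independent across clients and rounds. Thus clients report at their own rates, but all refresh at the common rate $1/\bar\tau$. At a refresh in round $t$, the client receives a value $z_t$ computed from earlier rounds.

### 3.2 Local Client Updates

Each client maintains a base threshold $q_t^i\in[0,1]$ in one of two ways.

A client with $h_i<g$ is a **threshold client**. At a refresh it sets $q_{t+1}^i$ to $z_t$ clipped to $[0,1]$, and otherwise it keeps its threshold. At every contact it uploads its rolling coverage error
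$$X_t^i=\Big(1-\frac1{h_i}\Big)X_{t-1}^i+\frac1{h_i}\big(\mathbf 1\{S_t^i\le q_t^i\}-(1-\alpha)\big).$$

A client with $h_i=g$ is a **quota client**. It keeps a coverage level $u_t^i$ fixed between refreshes. Let $n=\lceil g\rceil$, and let $\hat F_t^i$ be the empirical distribution function of its last $n$ odd-round scores. At a refresh it sets $u_{t+1}^i=\hat F_t^i(z_t)$ and reports this number.

To realize its quota in round $t$, the client sorts its last $n$ even-round scores as $S_{(1)}\le\dots\le S_{(n)}$, puts $S_{(0)}=0$ and $S_{(n+1)}=1$, and uses
$$q_t^i=S_{(k)},\qquad k=\lfloor(n+1)u_t^i+V_t^i\rfloor,\tag{3}$$
where the $V_t^i$ are independent and uniform on $[0,1)$. Thresholds and quotas equal $1/2$ initially and whenever a required window is not yet full.

### 3.3 Server Aggregation Rule

For a threshold client, let $b_t^i$ be the last value uploaded by the end of round $t$. The server maintains
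$$Z_t^i=\Big(1-\frac1{h_i}\Big)Z_{t-1}^i+\frac1{h_i}\Big(b_{t-1}^i+\tau_i\xi_t^i(X_t^i-b_{t-1}^i)\Big).$$
For a quota client it sets $Z_t^i=u_t^i-(1-\alpha)$. With $\hat e_t:=M^{-1}\sum_iZ_t^i$, the server update is
$$z_{t+1}=z_t-\eta\big\{\bar\tau\hat e_t-(\bar\tau-1)\hat e_{t-1}+\psi(z_t)\big\}.\tag{4}$$
Here $\psi(z)$ is $z$ minus its projection onto $[0,1]$. We start from $z_1=1/2$ and $X_0^i=b_0^i=Z_0^i=\hat e_0=0$.

Only a fraction $1/\bar\tau$ of the clients adopts $z_t$ in a given round. The first two terms in the braces undo this dilution. As a result, a pooled error of order $\Psi_{\rm ran}$ moves $z_t$ by order $\delta$.

Finally, a slowly changing offset secures long-run coverage. Divide time into epochs, with $k$ rounds in epoch $k$. A client deploys $Q_t^i=q_t^i+a$, where $a$ is the last offset it received, initially zero. At each contact it receives the current offset. It also reports the sum of $\mathbf 1\{S_t^i\le Q_t^i\}-(1-\alpha)$ over its unreported rounds of the current epoch. Let $\hat Y_k$ be the total reported in epoch $k$, divided by $Mk$. With $a_1=0$ and $\kappa$ as in Assumption 1, the server sets
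$$a_{k+1}=\mathrm{Proj}_{[-2,2]}(a_k-\hat Y_k/\kappa).\tag{5}$$
The offset does not affect the base thresholds.

## 4 Theoretical Analysis

We first state the assumptions, then the long-run guarantee, and then the matching bounds on instantaneous coverage. The class $\mathcal P$ consists of all laws satisfying Assumptions 1 and 2.

**Assumption 1.** *The scores are independent. Each has a density on $[0,1]$ with values in $[1/\kappa,\kappa]$, where $\kappa\ge2$.*

**Assumption 2.** *For all $i$ and $t$, $\sup_u|F_{t+1}^i(u)-F_t^i(u)|\le L$, where $L>0$.*

**Assumption 3.** *For a fixed $r\ge2$, the tolerance satisfies $L\max\{\tau_{\max},h_0\}\le\delta\le L^{1/r}$.*

Clients may have different distributions and different drifts, and nothing is required to converge. The left inequality in Assumption 3 is a feasibility condition; see Theorem 3(c). The right inequality asks that the tolerance be polynomially small in $L$, with any fixed exponent. Below, $C$ depends only on $\alpha$, $\kappa$ and $r$.

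**Theorem 1.** *Equip RAFCP or the periodic protocol with the offset (5). For arbitrary, possibly adaptive, scores in $[0,1]$ and every $T\ge1$,*
$$\|\mathrm{Cov}(T)-(1-\alpha)\|_4\le C\tau_{\max}/\sqrt T,$$
*and $\mathrm{Cov}(T)\to1-\alpha$ almost surely. The offset increases $\mathcal E$ and $\mathcal D$ by a factor of at most $C$.*

The long-run statement uses neither Assumption 1 nor Assumption 2. It therefore also covers models trained on the streams.

**Theorem 2.** *Suppose Assumption 3 holds. For each class $\bullet\in\{\rm syn,det,ran\}$, some protocol in that class satisfies the long-run guarantee of Theorem 1 together with*
$$\mathcal D\le C\delta,\qquad\mathcal E\le C\Psi_\bullet.$$

**Theorem 3.** *For every $A\ge1$ there are $c,\delta_0>0$, depending only on $A$ and $\alpha$, with the following properties. Suppose Assumption 3 holds with $\delta\le\delta_0$, and consider any protocol with $\mathcal D\le A\delta$.*

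*(a) If the protocol is in class $\bullet\in\{\rm syn,det,ran\}$, then $\mathcal E\ge c\Psi_\bullet$.*

*(b) If it is event-triggered, then $\mathcal E\ge c\Psi_{\rm ran}/\log^{1/3}(e\tau_{\max})$.*

*(c) If $M\ge2$ and the contacts depend only on the shared randomness, then $\mathcal D\ge cL\max\{\tau_{\max},h_0\}$.*

*Parts (a) and (b) remain true if the server may broadcast to all clients in every round at no cost.*

Taking $A$ to be the constant of Theorem 2 shows that $\Psi_\bullet$ is the minimax rate in each class. Since free broadcast does not improve the rate, stale thresholds cost nothing in the order of the pooled error. The whole cost of limited contact lies in the uploads.

**Corollary 1.** *Under the conditions of Theorems 2 and 3, the minimax pooled error has order $L+(L/M)^{1/3}$ plus the following term, where $\tau_{1/3}:=(M^{-1}\sum_i\tau_i^{1/3})^3$.*

| Schedule | Equal speeds $\tau_i=\tau$ | Any speeds with $\tau_{\max}\le\delta^{-2}$ |
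|---|---|---|
| Synchronous | $\min\{L\tau,\ L/\delta^2\}$ | $L\tau_{\max}$ |
| Deterministic | $\min\{L\tau,\ L/\delta^2\}$ | $LM^{-1}\sum_i\tau_i$ |
| Randomized | $\min\{(L^2\tau/M)^{1/4},\ L/\delta^2\}$ | $(L^2\tau_{1/3}/M)^{1/4}$ |

The fourth root has a simple source. Within $h<\tau$ rounds, about $Mh/\tau$ clients report, each with about $h$ recent scores. The noise is then $\sqrt{\tau/M}/h$, to be balanced against the bias $Lh$. This calculation needs the reporting clients to be representative. Under a deterministic schedule they need not be, because the drift can fall on the clients that are silent.

## 5 Examples

The following examples are consequences of Corollary 1. We report no simulations.

**Example 1 (Equal speeds).** Let $\delta=L^{1/3}$, the accuracy attainable on a single drifting stream. Let $\tau=\lfloor L^{-2/3}\rfloor$ and $M\le L^{-2}$. Synchronous and deterministic schedules have minimax pooled error of order $L^{1/3}$, whatever the value of $M$. With the same contact budget, randomized schedules attain $L^{1/3}M^{-1/4}$. Unlimited communication attains $L^{1/3}M^{-1/3}$.

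**Example 2 (Stragglers).** Let a fraction $\beta>0$ of the clients have $\tau_i=\tau\le\delta^{-2}$, and let the rest have $\tau_i=1$. Beyond the centralized rate, the three classes pay $L\tau$, $\beta L\tau$ and $\beta^{3/4}(L^2\tau/M)^{1/4}$, respectively.

The instantaneous guarantees have some limits. They are steady-state bounds for independent scores, and the protocols are tuned with $L$ and $\kappa$. The budget (1) restricts the average contact rate and imposes no minimum gap between contacts. We do not resolve adaptation to unknown drift or the logarithm in Theorem 3(b).

## A Periodic Aggregation Algorithm

Client $i$ contacts the server at the multiples of $\tau_i$ and uploads the empirical distribution functions used below. Call it *slow* if $\tau_i>g$ and *fast* otherwise, and let $m$ be the number of fast clients. Divide time into blocks of $\tau_{\max}$ rounds. The $u$-quantile of a distribution function $\hat F$ means $\inf\{x\in[0,1]:\hat F(x)\ge u\}$.

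1. **Quotas.** If no client is slow, all quotas equal $1-\alpha$. Otherwise, at the end of block $k-2$, let $\hat F^i$ be the empirical distribution function of the last $\lceil g\rceil$ odd-round scores of client $i$ up to its latest contact. Let $\hat q$ be the $(1-\alpha)$-quantile of $M^{-1}\sum_i\hat F^i$. Choose quotas $u^i\in[\hat F^i(\hat q-),\hat F^i(\hat q)]$ with average exactly $1-\alpha$. They are delivered in block $k-1$ and used in block $k$.
2. **Slow clients** realize their quotas by rule (3) with $n=\lceil\max\{g,h_0\}\rceil$.
3. **Fast clients** share a target $u^{\rm f}$, the average of their quotas. The server keeps the pooled empirical distribution function $\hat F^{\rm f}$ of the last $n'=\lceil\max\{h_0,g/m\}\rceil$ scores of each fast client up to its latest contact. At a contact, a fast client receives the $u^{\rm f}$-quantile of $\hat F^{\rm f}$ for the current block and for the next one. It uses the appropriate value until its next contact.

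Replacing every $\tau_i$ by $\tau_{\max}$ gives the synchronous version.

## B Proofs of Theoretical Results

Write $\alpha_0:=\min\{\alpha,1-\alpha\}$. The symbol $\lesssim$ hides constants depending only on $\alpha$, $\kappa$ and $r$. Since $ML^2h_0^3\ge1$ and $\Psi_{\rm ran}\ge Lh_0$, we have $w_i^3\le\tau_ih_0^2$. With Assumption 3, this gives
$$(Mh_0)^{-1/2}\le Lh_0\le\Psi_{\rm ran}\le\Psi_{\rm det}\le\Psi_{\rm syn}\le\delta,\qquad \max\{w_i,h_i\}\le\max\{h_0,\tau_i\}\le\bar\tau.\tag{6}$$

Processes are set to zero for $t\le0$. A process is *bounded* if it is bounded by a constant independent of $t$ and $P$. We write $o(1)$ for a process bounded by a deterministic null sequence, and define
$$[\![U]\!]:=\limsup_{t\to\infty}\sup_{P\in\mathcal P}\|U_t\|_r.$$

A *filter* is a map $(\mathsf KU)_t=\sum_{j\ge0}k(j)U_{t-j}$ with summable $k$. Filters commute. A filter is *averaging* if $k$ is a probability vector, and its *lag* is then $\sum_jjk(j)$. For bounded $U$, Minkowski's inequality and dominated convergence give
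$$[\![\mathsf KU]\!]\le\|k\|_1[\![U]\!],\qquad [\![U-\mathsf KU]\!]\le\mathrm{lag}(\mathsf K)\,[\![U-\mathsf BU]\!],\tag{7}$$
where $(\mathsf BU)_t=U_{t-1}$ and the second bound is for averaging filters. Let $\mathsf H_h$ be the averaging filter with $k(j)=h^{-1}(1-1/h)^j$. Its lag is $h-1$. Its composition with any averaging filter has weights at most $1/h$.

### B.1 Auxiliary Lemmas

**Lemma 1.** *(a) The empirical distribution function $\hat F$ of $n$ independent variables satisfies $\|\sup_u|\hat F(u)-\mathbb E\hat F(u)|\|_r\lesssim n^{-1/2}$.*

*(b) Suppose the clients in a set $J$ use rule (3) with window $n$. Suppose their vector of quotas is independent of their even-round scores and of the $V_t^i$. Then, for $t>2n$ and $i\in J$,*
$$\|F_t^i(q_t^i)-u_t^i\|_2\le n^{-1/2}+2Ln,\qquad\Big\|\frac1M\sum_{i\in J}\big(F_t^i(q_t^i)-u_t^i\big)\Big\|_2\le(Mn)^{-1/2}+\frac{2Ln|J|}M.$$

*Proof.* For (a), symmetrize and condition on the sample. After sorting, the supremum is at most $1/n$ times the maximum modulus of an $n$-step simple random walk. Doob's and Khintchine's inequalities give the bound.

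For (b), the variables $U_s=F_s^i(S_s^i)$ are independent and uniform, and $|F_t^i(S_s^i)-U_s|\le2Ln$ on the window. Hence $|F_t^i(S_{(k)})-U_{(k)}|\le2Ln$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. The variable $U_{(k)}$ has mean $k/(n+1)$ and variance at most $1/(4n)$, and the rounding in (3) is unbiased. Given the quotas, the errors $U_{(k)}-u_t^i$ are therefore centered and independent across clients, with variance at most $1/n$. □

**Lemma 2.** *Let $(\beta_t^i,s_i)$ be $(\xi_t^i,\tau_i)$ for all $i$, or $(\zeta_t^i,\bar\tau)$ for all $i$. Let $U^i$ and $V$ be bounded processes whose values at $t$ are determined by the scores up to round $t$ and the contact and refresh draws before round $t$. Suppose $[\![U^i]\!]\le R_i$.*

*(a) If $V_{t+1}=V_t+\beta_t^i(U_t^i-V_t)+d_t$ with $|d_t|\le d$, then $[\![V]\!]\le2R_i+2rs_id$.*

*(b) Let $\epsilon_t^i=(s_i\beta_t^i-1)U_t^i$, and let $\mathsf K_i$ be averaging filters with weights at most $1/l_i$. Then*
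$$\Big[\!\!\Big[\sum_i\mathsf K_i\epsilon^i\Big]\!\!\Big]\lesssim\Big(\sum_i\frac{s_iR_i^2}{l_i}\Big)^{1/2}+\max_i\frac{s_iR_i}{l_i}.$$

*Proof.* For (a), put $v=[\![V]\!]<\infty$. Independence of $\beta_t^i$ gives
$$v\le\big((1-1/s_i)v^r+R_i^r/s_i\big)^{1/r}+d.$$
If $v\ge2R_i$, the right side is at most $(1-1/(2rs_i))v+d$. Hence $v\le2rs_id$ in that case.

For (b), we use the martingale Rosenthal inequality (Burkholder, 1973). For martingale differences $D_k$ and $r\ge2$, it states that
$$\Big\|\sum_kD_k\Big\|_r\le C_r\Big\|\sum_k\mathbb E[D_k^2\mid\mathcal F_{k-1}]\Big\|_{r/2}^{1/2}+C_r\Big(\sum_k\|D_k\|_r^r\Big)^{1/r}.$$
Order the $\epsilon_t^i$ by round and then by client. We have $\mathbb E(s_i\beta_t^i-1)^2\le s_i$ and $\mathbb E|s_i\beta_t^i-1|^r\le2s_i^{r-1}$. Also $\sum_jk_i(j)^p\le l_i^{1-p}$ for $p\ge1$. Denote the two terms of the claimed bound by $a$ and $b$. In the limit, the two Rosenthal terms are bounded by constant multiples of $a$ and of
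$$\Big(\sum_i(s_i/l_i)^{r-1}R_i^r\Big)^{1/r}\le(a^2b^{r-2})^{1/r}\le a+b.\qquad□$$

### B.2 Proof of Theorem 1

Let $Y_k$ be the average of $\mathbf 1\{S_t^i\le q_t^i+a_k\}-(1-\alpha)$ over the pairs $(i,t)$ of epoch $k$. Call a pair *regular* if, within the epoch, client $i$ has a contact before round $t$ and another at or after round $t$. Let $\varepsilon_k$ be the fraction of irregular pairs. It depends only on the schedule. The gaps between contacts are constant or geometric, so $\|\varepsilon_k\|_4\lesssim\tau_{\max}/k$. Both $\hat Y_k$ and the average deployed coverage error in the epoch are within $\varepsilon_k$ of $Y_k$.

If $a_k>1$ then $Y_k=\alpha$, and if $a_k<-1$ then $Y_k=\alpha-1$. So $a_k-Y_k/\kappa$ always lies in $[-2,2]$, and
$$|a_{k+1}-a_k+Y_k/\kappa|\le\varepsilon_k.\tag{8}$$
Summation by parts gives $|\sum_{k\le K}k(a_k-a_{k+1})|\le4K$. By time $T$ there are $K\le\sqrt{2T}$ complete epochs and at most $K$ further rounds. Therefore
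$$T|\mathrm{Cov}(T)-(1-\alpha)|\lesssim K+\sum_{k\le K}k\varepsilon_k.$$
This proves the moment bound. Markov's inequality and the Borel–Cantelli lemma give almost sure convergence.

Now take $P\in\mathcal P$. Let $E_k$ be the epoch average of $F_t^i(q_t^i)-(1-\alpha)$, and let $\Phi_k$ be the epoch average of $F_t^i(q_t^i+a_k)-F_t^i(q_t^i)$. Then $Y_k-E_k-\Phi_k$ is an average of martingale differences, with $L^2$ norm at most $k^{-1/2}$. For $a\in[0,2]$ and $q\in[0,1]$,
$$\kappa a\ge F_t^i(q+a)-F_t^i(q)\ge\frac{\min\{a,1-q\}}\kappa\ge\frac a{2\kappa^2}\big(1-F_t^i(q)\big).$$
Hence $\kappa a_k\ge\Phi_k\ge a_k(\alpha-E_k)/(2\kappa^2)$ when $a_k\ge0$. The case $a_k<0$ is symmetric. By (8),
$$|a_{k+1}|\le\Big(1-\frac{\alpha_0}{2\kappa^3}\Big)|a_k|+2|E_k|+\varepsilon_k',\qquad\sup_P\|\varepsilon_k'\|_2\to0.$$

Let $\mathcal E_0$ and $\mathcal D_0$ be the errors of the base thresholds. In the limit, $\|E_k\|_1\le\mathcal E_0$ and $\|E_k\|_2\le\mathcal D_0$ uniformly in $P$. So, in the same sense, $\|a_k\|_1\lesssim\mathcal E_0$ and $\|a_k\|_2\lesssim\mathcal D_0$. With probability tending to one, every client uses $a_{k-1}$ or $a_k$ throughout epoch $k$. On this event the offset changes each coverage by at most $\kappa(|a_{k-1}|+|a_k|)$. □

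### B.3 Proof of Theorem 2

By Theorem 1 it suffices to analyze the base thresholds. Step 1 treats the periodic protocol, and Steps 2–5 treat RAFCP.

**Step 1: the periodic protocol.** We use the following fact. If $F$ is continuous and $x$ is the $u$-quantile of $\hat F$, then $|F(x)-u|\le\sup|\hat F-F|$.

Fix a large $t$. If some client is slow, then $Lg\le L\tau_{\max}\le\delta$, and the scores used for the quotas have age $O(\tau_{\max})$. Lemma 1(a) gives $\|\sup|\hat F^i-F_t^i|\|_2\lesssim\delta$. By Assumption 1, $\|\hat q-q_t^*\|_2\lesssim\delta$, and so
$$\|u^i-F_t^i(q_t^*)\|_2\lesssim\delta\quad\text{for every }i.\tag{9}$$
The quotas use only odd rounds, so Lemma 1(b) applies. With (6), it shows that each slow client is within $O(\delta)$ of its quota. It also shows that the slow clients' deviations from their quotas contribute $O(\Psi_{\rm det})$ to the pooled error.

Suppose $m\ge1$. Let $F_t^{\rm f}$ be the average of $F_t^i$ over the fast clients, and let $q^{\rm f}\in[0,1]$ solve $F_t^{\rm f}(q^{\rm f})=u^{\rm f}$. Then $\|q^{\rm f}-q_t^*\|_2\lesssim\delta$. This follows from (9) if some client is slow, and otherwise $q^{\rm f}=q_t^*$. For a fast client, Lemma 1(a) and Assumption 2 give
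$$\|q_t^i-q^{\rm f}\|_2\lesssim(mn')^{-1/2}+L\Big(n'+\tau_i+\frac1m\sum_{j\ \rm fast}\tau_j\Big).\tag{10}$$
By (6), $g/M\le h_0$. Hence $Ln'\lesssim\delta$ whether or not a slow client exists, and (10) is $O(\delta)$. This proves $\mathcal D\lesssim\delta$.

Summing (10) over the fast clients and dividing by $M$ gives at most a constant times
$$(Mh_0)^{-1/2}+Lh_0+\frac{Lg}M+\frac LM\sum_{j\ \rm fast}\tau_j\lesssim\Psi_{\rm det}.$$
The slow quotas and the values $F_t^i(q^{\rm f})$ of the fast clients sum to $M(1-\alpha)$. Thus $\mathcal E\lesssim\Psi_{\rm det}$. Taking every $\tau_i$ equal to $\tau_{\max}$ proves the synchronous bound.

If $g\le h_0$, then $\Psi_{\rm det}=\Psi_{\rm ran}$. If $\Psi_{\rm ran}>c_0\delta$, then $\Psi_{\rm det}\le\Psi_{\rm ran}/c_0$. In both cases the periodic protocol proves the randomized bound. We may therefore write $\Psi=\Psi_{\rm ran}$ and assume
$$h_0\le h_i\le g,\qquad G:=\eta\bar\tau=c_0\delta/\Psi\ge1.$$
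Until $c_0\le1/\kappa$ is fixed in Step 4, hidden constants do not depend on it.

**Step 2: the state of each client.** All processes below are bounded. Indeed $|\hat e_t|\le3\bar\tau$, so (4) gives $|\psi(z_{t+1})|\le(1-\eta)|\psi(z_t)|+6\eta\bar\tau^2$. Put
$$\phi_t^i:=F_t^i-(1-\alpha),\qquad c_t^i:=\phi_t^i(q_t^*),\qquad x_t:=z_t-q_t^*,\qquad\Delta:=[\![x]\!]+\delta.$$
Assumptions 1 and 2 imply $|q_{t+1}^*-q_t^*|\le\kappa L$ and $|c_{t+1}^i-c_t^i|\lesssim L$.

Let $e_t^i=\phi_t^i(q_t^i)$ for threshold clients and $e_t^i=u_t^i-(1-\alpha)$ for quota clients. In both cases
$$e_{t+1}^i=e_t^i+\zeta_t^i\big(\phi_t^i(z_t)+\omega_t^i-e_t^i\big)+d_t^i.\tag{11}$$
For threshold clients, $\omega^i=0$ and $|d_t^i|\le L$. For quota clients, $d^i=0$ and $\omega_t^i=\hat F_t^i(z_t)-F_t^i(z_t)$. In the latter case $Lg=Lh_i\le\delta$, so the uniform bound in Lemma 1(a) gives $[\![\omega^i]\!]\lesssim\delta$. Applying Lemma 2(a) to $e^i-c^i$, with $L\bar\tau=\delta$, yields
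$$[\![e^i-c^i]\!]\lesssim\Delta.\tag{12}$$

Define $f^i:=\omega^i+\bar\tau d^i$, so that $[\![f^i]\!]\lesssim\delta$, and
$$m_t^i:=(\bar\tau\zeta_t^i-1)\big(\phi_t^i(z_t)+\omega_t^i-e_t^i\big).$$
Let $\mathsf D:=\bar\tau\mathsf I-(\bar\tau-1)\mathsf B$, the inverse of $\mathsf H_{\bar\tau}$. Equation (11) reads $(\mathsf De^i)_{t+1}=\phi_t^i(z_t)+f_t^i+m_t^i$. Writing $\phi^i(z)$ for the process $\phi_t^i(z_t)$, we obtain
$$e^i=\tilde e^i+\mathsf H_{\bar\tau}\mathsf Bm^i+o(1),\qquad\tilde e^i:=\mathsf H_{\bar\tau}\mathsf B\big(\phi^i(z)+f^i\big).\tag{13}$$

**Step 3: the noise.** For a threshold client, define
$$\upsilon_t^i:=\mathbf 1\{S_t^i\le q_t^i\}-F_t^i(q_t^i),\qquad \epsilon_t^i:=(\tau_i\xi_t^i-1)(X_t^i-b_{t-1}^i).$$
Then $X^i=\mathsf H_{h_i}(e^i+\upsilon^i)$ and $Z^i=\mathsf H_{h_i}(X^i+\epsilon^i)$. Put $\mathsf A_i=\mathsf H_{h_i}^2$ for threshold clients. For quota clients, put $\mathsf A_i=\mathsf I$ and $\upsilon^i=\epsilon^i=0$. By (13),
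$$\hat e=\frac1M\sum_i\mathsf A_i\tilde e^i+N+o(1),\qquad N:=\frac1M\sum_i\big(\mathsf A_i\upsilon^i+\mathsf H_{h_i}\epsilon^i+\mathsf A_i\mathsf H_{\bar\tau}\mathsf Bm^i\big).\tag{14}$$
We bound the three parts of $N$ in turn.

The $\upsilon_t^i$, ordered by round and client, are martingale differences bounded by one. By Azuma's inequality and (6), the first part is $O((Mh_0)^{-1/2})=O(\Psi)$.

For the second part, Azuma's inequality, (7) and (12) give $[\![X^i-c^i]\!]\lesssim h_i^{-1/2}+\Delta+Lh_i$. Lemma 2(a) gives the same bound for $\mathsf Bb^i-c^i$, with an additional term $L\tau_i$. Since $Lh_i$ and $L\tau_i$ are at most $\delta$, and $\delta\le h_i^{-1/2}$,
$$[\![X^i-\mathsf Bb^i]\!]\lesssim h_i^{-1/2}\Delta/\delta.$$
From $g\ge h_0$ and (6) we get $\delta/\sqrt M\le\Psi$, and hence $\tau_i\le\bar\tau\le M\bar h$. A threshold client has $h_i\ge w_i$, that is, $\tau_i/(Mh_i^3)\le L^2\bar h$. Over the threshold clients, therefore,
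$$\frac1{M^2}\sum_i\frac{\tau_i}{h_i^2}\le\Psi^2,\qquad\max_i\frac{\tau_i^2}{M^2h_i^3}\le\Psi^2.$$
By Lemma 2(b), the second part is $O(\Psi\Delta/\delta)$.

For the third part, apply Lemma 2(b) with $s_i=l_i=\bar\tau$ and $R_i\lesssim\Delta$. This gives $O(\Delta/\sqrt M)$, with or without the filters $\mathsf A_i$. Altogether,
$$[\![N]\!]+\Big[\!\!\Big[\frac1M\sum_i\mathsf H_{\bar\tau}\mathsf Bm^i\Big]\!\!\Big]\lesssim\frac{\Psi\Delta}\delta,\qquad[\![N]\!]\le G[\![N]\!]\lesssim c_0\Delta.\tag{15}$$

**Step 4: stability of the server update.** Let $k_i$ be the weights of $\mathsf A_i\mathsf B$, whose lag is at most $2h_i$. Applying $\mathsf D$ to (14) gives
$$(\mathsf D\hat e)_t=F_t(z_t)-(1-\alpha)+\rho_t+(\mathsf DN)_t,$$
where
$$\rho_t=\frac1M\sum_i\sum_{j<t}k_i(j)\big\{\phi_{t-j}^i(z_{t-j})-\phi_t^i(z_t)+f_{t-j}^i\big\}+o(1).$$
The function $F_t-(1-\alpha)+\psi$ vanishes at $q_t^*$ and has all difference quotients in $[1/\kappa,\kappa]$. Its value at $z_t$ is thus $\lambda_tx_t$ with $\lambda_t\in[1/\kappa,\kappa]$.

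Set $y_t:=z_t+GN_{t-1}$. Since $(\mathsf DN)_t=\bar\tau(N_t-N_{t-1})+N_{t-1}$, the update (4) becomes
$$y_{t+1}=y_t-\eta(\lambda_tx_t+\rho_t+N_{t-1}).\tag{16}$$
Hence $[\![y-\mathsf By]\!]\lesssim\eta(\Delta+[\![\rho]\!])$. By (15),
$$[\![z-\mathsf B^jz]\!]\lesssim j\eta(\Delta+[\![\rho]\!])+c_0\Delta.$$
Now use $|\phi_{t-j}^i(z_{t-j})-\phi_t^i(z_t)|\le Lj+\kappa|z_{t-j}-z_t|$, together with $L\bar h\le\delta$ and $\eta\bar h=c_0$. We get $[\![\rho]\!]\lesssim\delta+c_0\Delta+c_0[\![\rho]\!]$. For small $c_0$, this implies $[\![\rho]\!]\lesssim\delta+c_0\Delta$.

Substituting $x_t=y_t-q_t^*-GN_{t-1}$ into (16), and using $\eta\kappa\le1$, gives
$$|y_{t+1}-q_{t+1}^*|\le(1-\eta/\kappa)|y_t-q_t^*|+\eta\big\{(\kappa G+1)|N_{t-1}|+|\rho_t|\big\}+\kappa L.$$
Since $L/\eta=\Psi/c_0\le\delta$, we conclude that $[\![y-q^*]\!]\lesssim\delta+c_0\Delta$. By (15), also $\Delta\lesssim\delta+c_0\Delta$. Fixing $c_0=c_0(\alpha,\kappa,r)$ small enough gives
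$$\Delta\lesssim\delta.\tag{17}$$

**Step 5: the pooled error.** Let $z_t^+=z_{t+1}$. Solving (4) for $\hat e$ gives the exact identity
$$\hat e=-\eta^{-1}\mathsf H_{\bar\tau}(z^+-z)-\mathsf H_{\bar\tau}\psi(z).$$
The weights of the filter $\mathsf H_{\bar\tau}(\mathsf I-\mathsf B)=\bar\tau^{-1}(\mathsf I-\mathsf B\mathsf H_{\bar\tau})$ have $\ell^1$ norm at most $2/\bar\tau$. Writing $z=x+q^*$ and using (17), the first term is $O((\delta/\bar\tau+L)/\eta)=O(\Psi)$.

The point $q_t^*$ is at least $\alpha_0/\kappa$ from both ends of $[0,1]$. Therefore
$$|\psi(z_t)|\le|x_t|\mathbf 1\{|x_t|\ge\alpha_0/\kappa\}\lesssim|x_t|^r.$$
In the limit its mean is $O(\delta^r)$, which is $O(L)$ by Assumption 3. Thus $\limsup_t\sup_P\mathbb E|\hat e_t|\lesssim\Psi$.

It remains to compare $\hat e$ with the true error. By (17), the process $\phi^i(z)+f^i$ differs from $c^i$ by $O(\delta)$. The same filter bound gives $[\![\tilde e^i-\mathsf B\tilde e^i]\!]\lesssim L+\delta/\bar\tau=2L$. By (7), $[\![\tilde e^i-\mathsf A_i\tilde e^i]\!]\lesssim Lh_i$. Combining this with (13)–(15) and (17) yields
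$$\Big[\!\!\Big[\frac1M\sum_ie^i-\hat e\Big]\!\!\Big]\lesssim L\bar h+\Psi=2\Psi.$$

Finally, the even-round scores of quota clients never enter (4) or (11), so Lemma 1(b) applies. Replacing their quotas by their actual coverages costs $O(\Psi)$ in the pooled error and $O(\delta)$ per client. Together with (12) and (17), this proves $\mathcal E\lesssim\Psi$ and $\mathcal D\lesssim\delta$. □

### B.4 Proof of Theorem 3

The clients' combined data may distinguish the two laws constructed below, so a direct two-point argument does not suffice. We show that the server cannot distinguish them, and that the tolerance prevents the clients from making up the difference on their own. Let $\gamma>0$ be a sufficiently small constant depending on $A$ and $\alpha$.

**Step 1: two laws.** Under $P_0$, all scores are uniform. Fix a large round $t$ and integers $0\le n_i\le\delta/L$. Call rounds $t-n_i,\dots,t-1$ the *window* of client $i$. Under $P_1$, let
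$$F_s^i(u)=u+\theta_s^i\min\{u,1-u\},\qquad\theta_s^i:=L\big(n_i+1-(t-s)\big)_+\quad(s\le t),$$
with no further change after round $t$. Put $\theta_i:=L(n_i+1)\le2\delta$ and $\Theta:=M^{-1}\sum_i\theta_i$. For $\delta_0\le1/4$, both laws belong to $\mathcal P$.

The likelihood ratio of the scores of client $i$ before round $t$ is $\Lambda_i=\prod_s(1+\theta_s^i\sigma_s^i)$. The product runs over the window, and the $\sigma_s^i=\mathrm{sign}(1/2-S_s^i)$ are independent fair signs under $P_0$. Let
$$v_i:=\sum_{s<t}(\theta_s^i)^2\le L^2n_i^3\le n_i\theta_i^2.$$
Then $\mathbb E_0[-\log\Lambda_i]\le v_i$ and $\mathbb E_0(\Lambda_i-1)^2\le e^{v_i}-1$.

**Step 2: the transcript.** Let $\Pi$ consist of the shared randomness, all contact indicators before round $t$, and each client's scores up to its last contact before round $t$. Every earlier message or broadcast is a function of $\Pi$. So $Q_t^i$ is a function of $\Pi$ and the client's own past scores.

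Fix the randomness and a pattern of contacts. By induction over rounds, this pattern occurs exactly when every client's contact rule reproduces it on being given the corresponding reported scores. Each such condition involves only the reported scores and the unreported scores of one client. Consequently the clients' score vectors are conditionally independent given $\Pi$.

With $R_i:=\mathbb E_0[\Lambda_i\mid\Pi]$, it follows that
$$\frac{dP_1^\Pi}{dP_0^\Pi}=\prod_iR_i,\qquad\mathbb E_0R_i=1,\qquad\mathbb E_0R_iR_j=1\quad(i\ne j).\tag{18}$$
Moreover, given $\Pi$, the law of client $i$'s scores under $P_1$ has density $\Lambda_i/R_i$ with respect to their law under $P_0$. Let $\Omega$ be the total mass of the measure $\mu:=P_0^\Pi\wedge P_1^\Pi$.

**Step 3: private data do not suffice.** Clip $Q_t^i$ to $[0,1]$, which does not change its coverage. Put $W_i:=Q_t^i-(1-\alpha)$ and $W:=M^{-1}\sum_iW_i$.

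For large $t$, the errors defining $\mathcal D$ are at most $2A\delta$ under every law in $\mathcal P$. Under $P_1$, the densities are at least $1/2$ and $|q_t^*-(1-\alpha)|\le\delta$. Thus $\|W_i\|_2\le\delta':=5A\delta$ under both laws. The pooled error equals $W$ under $P_0$. Under $P_1$ it differs from $W+\alpha_0\Theta$ by at most $M^{-1}\sum_i\theta_i|W_i|$.

Let $H_i^2=\int(\sqrt{d\nu_0}-\sqrt{d\nu_1})^2$, where $\nu_0$ and $\nu_1$ are the two conditional laws of client $i$'s scores. This is at most their Kullback–Leibler divergence, so
$$\mathbb E_0H_i^2\le\mathbb E_0[\log R_i-\log\Lambda_i]\le v_i.$$
By the Cauchy–Schwarz inequality,
$$\big|\mathbb E_1[W_i\mid\Pi]-\mathbb E_0[W_i\mid\Pi]\big|\le H_i\big(2\mathbb E_0[W_i^2\mid\Pi]+2\mathbb E_1[W_i^2\mid\Pi]\big)^{1/2}.$$
Since $\mu$ is dominated by both transcript laws, the $\mu$-integral of the right side is at most $2\delta'\sqrt{v_i}$.

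Now integrate against $\mu$ the pointwise inequality
$$\alpha_0\Theta\le\big|\mathbb E_0[W\mid\Pi]\big|+\big|\mathbb E_1[W+\alpha_0\Theta\mid\Pi]\big|+\big|\mathbb E_1[W\mid\Pi]-\mathbb E_0[W\mid\Pi]\big|.$$
Writing $\mathcal E_t$ for the worst-case expected absolute pooled error in round $t$, we obtain
$$\alpha_0\Theta\Omega\le2\mathcal E_t+\delta'\Theta+2\delta'\Theta\max_i\sqrt{n_i}.\tag{19}$$
Choose $\delta_0$ and $\gamma$ so that $5A\delta_0$ and $10A\sqrt\gamma$ are at most $\alpha_0/12$. Then
$$\Omega\ge1/3\ \text{ and }\ \max_in_i\le\gamma g\quad\Longrightarrow\quad\mathcal E_t\ge\alpha_0\Theta/12.\tag{20}$$
If $\Pi$ is enlarged to contain all scores before round $t$, the last term of (19) disappears. The condition on the $n_i$ in (20) is then unnecessary.

**Step 4: the information in the transcript.** Put $\chi_i^2:=\mathbb E_0(R_i-1)^2$. We claim that
$$\sum_i\chi_i^2\le1/64\quad\Longrightarrow\quad\Omega\ge1/3.\tag{21}$$
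By (18), the variables $R_i-1$ are centered and orthogonal. Chebyshev's and Markov's inequalities show that, with probability at least $11/16$, both $|\sum_i(R_i-1)|$ and $\sum_i(R_i-1)^2$ are at most $1/4$. On this event $\prod_iR_i\ge e^{-1/2}$, because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence $\Omega=\mathbb E_0\min\{1,\prod_iR_i\}\ge1/3$.

To bound $\chi_i^2$, let $E$ be the event that client $i$ has a contact in its window, and let $\pi_i=P_0(E)$. Let $\mathcal G$ be generated by the shared randomness and all scores except those of client $i$ in its window. On $E^c$, the transcript equals the one obtained by forcing that client to be silent in the window, and the latter is $\mathcal G$-measurable. So $\Pi$ is determined by $\mathcal G$, by $\mathbf 1_E$, and, on $E$, by the window scores.

Put $p=P_0(E\mid\mathcal G)$ and note that $\mathbb E_0[\Lambda_i-1\mid\mathcal G]=0$. Conditioning on this larger information gives
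$$\chi_i^2\le\mathbb E_0[(\Lambda_i-1)^2\mathbf 1_E]+\mathbb E_0\frac{\big(\mathbb E_0[(\Lambda_i-1)\mathbf 1_E\mid\mathcal G]\big)^2}{1-p},$$
with $0/0=0$. If $p\le1/2$, Cauchy–Schwarz on $E$ bounds the fraction by $\mathbb E_0[(\Lambda_i-1)^2\mathbf 1_E\mid\mathcal G]$. If $p>1/2$, Cauchy–Schwarz on $E^c$ bounds it by $\mathbb E_0(\Lambda_i-1)^2\le2p\,\mathbb E_0(\Lambda_i-1)^2$. Therefore
$$\chi_i^2\le2\mathbb E_0[(\Lambda_i-1)^2\mathbf 1_E]+2\pi_i\mathbb E_0(\Lambda_i-1)^2.$$

For a randomized schedule, $E\in\mathcal G$, because the first contact in the window is decided before any of the client's window scores is reported. So, if $v_i\le1$,
$$\chi_i^2\le8\pi_iv_i.\tag{22}$$

For an event-triggered schedule, let $\ell:=\log(e\tau_{\max})$. We use Bonami's inequality (O'Donnell, 2014, Chapter 9): a multilinear polynomial $f=\sum_J\hat f(J)\prod_{s\in J}\sigma_s$ in fair signs satisfies $\|f\|_q^2\le\sum_J(q-1)^{|J|}\hat f(J)^2$ for $q\ge2$. If $\ell v_i\le1/2$, it gives $\|\Lambda_i-1\|_{2\ell}^2\le e^{2\ell v_i}-1\le4\ell v_i$. Hölder's inequality and the bound $\pi_i^{1-1/\ell}\le e(\pi_i+1/\tau_{\max})$ then yield
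$$\chi_i^2\le26\,\ell v_i(\pi_i+n_i/\tau_i).\tag{23}$$
Here we used that either $n_i\ge1$ or $v_i=0$.

**Step 5: choice of windows.** By (1), for fixed $n_i$, the upper limit of the Cesàro averages of $\pi_i$ over $t$ is at most $n_i/\tau_i$. All the choices below satisfy $n_i\le\delta/L$ by (6).

*The centralized term.* Let $\Pi$ contain all past scores, so that $R_i=\Lambda_i$, and take $n_i=\lfloor\gamma h_0\rfloor$. Either $n_i=0$ or $ML^2h_0^3=1$, so $\sum_i\chi_i^2\le2\gamma^3$. Since $\Theta\ge\gamma Lh_0$, (20) and (21) give $\mathcal E\ge cLh_0$ for every class of schedules. It remains to prove each lower bound with $h_0$ removed from the formula for $\Psi$.

*Synchronous schedules.* Take $n_i=\lfloor\gamma\min\{g,\tau_{\max}\}\rfloor$. The common contact rate is at most $1/\tau_{\max}$. So, for infinitely many $t$, the window contains no contact with probability at least $1-2\gamma$. This event, and the transcript on it, depend only on the shared randomness and the scores before the window. Hence $\Omega\ge1-2\gamma$, and (20) applies with $\Theta\ge\gamma L\min\{g,\tau_{\max}\}$.

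*Deterministic schedules.* Let $n_i^*=\lfloor\gamma\min\{g,\tau_i\}\rfloor$. Take $n_i=n_i^*$ if client $i$ has no contact in the $n_i^*$ rounds before $t$, and $n_i=0$ otherwise. Then $\Omega=1$. For each client, the first case occurs for a set of rounds of lower density at least $1-\gamma$. Hence, for infinitely many $t$,
$$\Theta\ge\frac{\gamma L}{2M}\sum_i\min\{g,\tau_i\},$$
and (20) applies.

*Randomized and event-triggered schedules.* Put $h_i':=\min\{g,w_i\}$. Then $h_i'^3\le\tau_i/(ML^2\bar h)$ and $\sum_ih_i'\le M\bar h$, so
$$\sum_iL^2h_i'^4/\tau_i\le1.\tag{24}$$
Also $L^2h_i'^3\le1$. If $\delta\ge L^{1/3}$, this follows from $h_i'\le g$. Otherwise $\tau_i\le L^{-2/3}$, and it follows from (24).

For a randomized schedule, take $n_i=\lfloor\gamma h_i'\rfloor$, so that $v_i\le\gamma^3$. By (22) and (24), the Cesàro averages of $\sum_i\chi_i^2$ have upper limit at most $8\gamma^4$. For an event-triggered schedule, take $n_i=\lfloor\gamma\ell^{-1/3}h_i'\rfloor$, so that $\ell v_i\le\gamma^3$. By (23) and (24), the upper limit is at most $52\gamma^4$.

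In both cases (21) applies for infinitely many $t$. In the first case $\Theta\ge\gamma LM^{-1}\sum_ih_i'$, and in the second the same holds with an extra factor $\ell^{-1/3}$. Now (20) completes the proof of (a) and (b).

**Step 6: feasibility.** Step 5 gives $\mathcal D\ge\mathcal E\ge cLh_0$. Let $j$ be a slowest client and $n=\lfloor\tau_{\max}/4\rfloor$. Define $P_1$ with $n_i=n$ for $i\ne j$, leaving client $j$ uniform. Since $M\ge2$, the two values of $q_t^*$ differ by at least $\alpha_0L(n+1)/4\ge\alpha_0L\tau_{\max}/16$.

For infinitely many $t$, client $j$ has no contact in the preceding $n$ rounds with probability at least $1/2$. This event depends only on the shared randomness. On it, $Q_t^j$ has the same law under $P_0$ and $P_1$. The two expected absolute errors of client $j$ therefore sum to at least $\alpha_0L\tau_{\max}/32$. This proves (c). □

### B.5 Proof of Corollary 1

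We have $Lh_0=\max\{L,(L/M)^{1/3}\}$, and the first two rows follow directly from (2). For equal speeds, substitution shows that the fixed point is
$$\Psi_{\rm ran}=\max\big\{Lh_0,\ \min\{L/\delta^2,(L^2\tau/M)^{1/4}\}\big\}.$$
If $\tau_{\max}\le g$, then (6) gives $h_i=\max\{h_0,w_i\}$. Hence $\Psi_{\rm ran}$ is within a factor of two of
$$Lh_0+L\Big(\frac{\tau_{1/3}}{ML\Psi_{\rm ran}}\Big)^{1/3}.$$
Solving this relation gives $\Psi_{\rm ran}\asymp Lh_0+(L^2\tau_{1/3}/M)^{1/4}$. □
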